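\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[round]{natbib}
\def\tilde{\widetilde}
\newcommand{\mse}{\textnormal{\textsc{mse}}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\eps}{\varepsilon_\sigma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{\normalsize\bf A SHORT PROOF OF THE EFFICIENCY BOUND\\ FOR ALGORITHMIC SUBSAMPLING}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression run on an $m$-row sketch of $n$ observations saves computing time and loses
precision. How much is lost? Lee and Ng bound the relative mean-squared prediction error by
a sample size effect $n/m$ times a sketching effect $1/(1-\eps)$, where $\eps$ is the
distortion of the sketch. This note derives their theorem in a few lines from the fact that
a vector of least squares fitted values is no longer than the vector being fitted. The same
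lines prove the heteroskedastic version of the theorem, under weaker assumptions and with
a smaller constant that cannot be improved. The matching lower bound, a bound for the
countsketch, and the bound for pooled sketches follow with little extra work.
\end{abstract}

\section{Introduction}

When a dataset has more rows than can conveniently be processed, a researcher may estimate
a regression from a {\em sketch}, that is, from a few sampled rows or a few linear
combinations of rows. The usual algorithmic guarantee is that the sketch is a
{\em subspace embedding}: it preserves the squared length of every linear combination of
the regressors up to a factor $1\pm\eps$. An econometrician will want to know what this
guarantee means for the precision of the estimates.

The answer is the main theorem of \citet{LN20}, henceforth LN.\footnote{Results and
appendices of LN are numbered as in the arXiv version.} With homoskedastic errors,
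uniformly sampling $m$ of the $n$ rows multiplies the mean-squared error of any prediction
by at most $(n/m)/(1-\eps)$ (their Theorem 1). The general version (their Theorem 4) lets
the error variances differ by a factor $\kappa$, and gives the bound
$\kappa(n/m)(1+\eps)/(1-\eps)^2$. Both proofs are perturbation arguments that control the
difference between two variance matrices.

We give one short proof of both statements. The estimation error is written as a product
of three linear maps, and each map is bounded by its norm. The first is the sketch, which
yields the sample size effect. The second is the regression on the sketched data, which
yields the sketching effect. The third is the full sample estimator, whose norm cancels in
the ratio. The resulting bound is $\kappa(n/m)/(1-\eps)$.

Each ingredient has appeared before. \citet{RM16} expresses the in-sample prediction error
through an oblique projector, which is the matrix $G\Pi$ below. \citet{CI18}, the work
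closest to our argument, observes that the sketched estimator is the full sample estimator
applied to the obliquely projected response, and deduces its variance under
homoskedasticity. \citet{WGM18} combines an embedding with a bound on the norm of the
sketch to obtain variance inflation of order $n/m$ in ridge regression. Our
inequality~\eqref{eq:key} is a standard stability estimate for discrete least squares; see,
for example, \citet{CDL13}. It parallels the familiar one-line bound on the sketched
residuals, which goes back to \citet{S06} and is reviewed in \citet[Theorem 3.5]{EKN26}.
What this note adds is the observation that these ingredients are enough for LN's theorem
in its general form, with the best constant.

Section 2 lists the assumptions, and Section 3.1 contains the complete proof. Sections 3.2
and 4 are applications, and the proof does not depend on them.

\subsection{A Motivating Example}\label{sec:example}

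The three factors in the bound can be seen with a single regressor $x$, scaled so that
$\sum_i x_i^2=1$. Let the sketch keep a given set $S$ of $m<n$ rows and multiply them by
$\sqrt{n/m}$. Put $t=\sum_{i\in S}x_i^2$. The sketched regressor has squared length
$(n/m)t$, so the least informative sketch that is still an embedding has $t=(1-\eps)m/n$.
Suppose that the errors are uncorrelated, with variance $\kappa\ge1$ on $S$ and variance
one elsewhere. The sketched slope then has variance $\kappa/t$, and the full sample slope
has variance $\kappa t+1-t$. Their ratio is
\begin{equation}\label{eq:example}
\kappa\cdot\frac nm\cdot\frac1{1-\eps}\cdot\frac1{1+(\kappa-1)t}.
\end{equation}
The last factor equals one if $\kappa=1$, and for any fixed $\kappa$ it tends to one as
$m/n\to0$. We will show that the product of the first three factors is never exceeded.

\section{Sketching the Linear Regression Model}

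Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix,
and $\col(X)$ is the column space of $X$. The model is $y=X\beta_0+e$, with $n$
observations and $K$ regressors. For a sketching matrix $\Pi\in\mathbb R^{m\times n}$ with
$m<n$, let $\tilde X=\Pi X$. The two estimators to be compared are
\[
\hat\beta=(X^TX)^{-1}X^Ty,\qquad
\tilde\beta=(\tilde X^T\tilde X)^{-1}\tilde X^T\Pi y .
\]

\paragraph{Assumption OLS:}
\begin{itemize}
\item[(i)] $X$ is a fixed matrix of rank $K$;
\item[(ii)] $e$ has mean zero and a positive definite covariance matrix $\Omega_e$.
\end{itemize}

\paragraph{Assumption PI:}
\begin{itemize}
\item[(i)] $\Pi$ and $e$ are independent;
\item[(ii)] for some $\eps,\delta_\sigma\in(0,1)$, with probability at least
$1-\delta_\sigma$,
\begin{equation}\label{eq:embed}
(1-\eps)\|v\|^2\le\|\Pi v\|^2\le(1+\eps)\|v\|^2\qquad\text{for all }v\in\col(X);
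\end{equation}
\item[(iii)] $\Pi\Pi^T=\frac nm I_m$, so that $\|\Pi\|^2=\frac nm$.
\end{itemize}

These are LN's assumptions, except that neither $\Omega_e$ nor $\Pi^T\Pi$ has to be
diagonal. LN writes \eqref{eq:embed} as $|1-\sigma_k^2(\Pi U)|\le\eps$ for all $k$, where
the columns of $U$ are an orthonormal basis of $\col(X)$. This is the same condition,
since the extreme singular values of $\Pi U$ are the extreme values of $\|\Pi v\|/\|v\|$ on
$\col(X)$. When it holds, $\tilde X$ has rank $K$ and $\tilde\beta$ is well defined.
Uniform sampling without replacement satisfies (iii).

Let $\omega_{\min}$ and $\omega_{\max}$ be the extreme eigenvalues of $\Omega_e$, and let
$\kappa=\omega_{\max}/\omega_{\min}$. Thus $\kappa=1$ under homoskedasticity, and
$\kappa=\max_i\Omega_{e,ii}/\min_i\Omega_{e,ii}$ when $\Omega_e$ is diagonal. For weights
$a\in\mathbb R^n$ that depend only on $\Pi$, independence gives
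$\mathbb E[(a^Te)^2|\Pi]=a^T\Omega_ea$, so
\begin{equation}\label{eq:weights}
\omega_{\min}\|a\|^2\le\mathbb E\big[(a^Te)^2\,\big|\,\Pi\big]\le\omega_{\max}\|a\|^2 .
\end{equation}

\section{Statistical Efficiency of $\tilde\beta$}

For $c\in\mathbb R^K$, write
$\mse(c^T\tilde\beta|\Pi)=\mathbb E[(c^T\tilde\beta-c^T\beta_0)^2|\Pi]$, and define
$\mse(c^T\hat\beta)$ likewise. When $c$ is a value $x_0$ of the regressors, these are the
mean-squared prediction errors studied in LN.

\subsection{The Bound Under Uniform Sampling}

\begin{theorem}\label{thm:main}
Let Assumptions OLS and PI hold. With probability at least $1-\delta_\sigma$, for all
$c\ne0$,
\[
\frac{\mse(c^T\tilde\beta|\Pi)}{\mse(c^T\hat\beta)}
\le\kappa\cdot\frac nm\cdot\frac1{1-\eps}.
\]
\end{theorem}

\paragraph{Proof of Theorem \ref{thm:main}}
Fix a $\Pi$ that satisfies \eqref{eq:embed}, and put $b=X(X^TX)^{-1}c$ and
$G=X(\tilde X^T\tilde X)^{-1}\tilde X^T$. Since $b^TX=c^T$, the estimation errors are
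\[
c^T(\hat\beta-\beta_0)=b^Te,\qquad c^T(\tilde\beta-\beta_0)=b^TG\,\Pi e .
\]
For any $u\in\mathbb R^m$, the vector $\Pi Gu$ consists of the fitted values from
regressing $u$ on $\tilde X$, so it is no longer than $u$. As $Gu\in\col(X)$,
\begin{equation}\label{eq:key}
(1-\eps)\|Gu\|^2\le\|\Pi Gu\|^2\le\|u\|^2 .
\end{equation}
Hence $\|G\|^2\le1/(1-\eps)$, and two uses of \eqref{eq:weights} give
\[
\frac{\mse(c^T\tilde\beta|\Pi)}{\mse(c^T\hat\beta)}
\le\frac{\omega_{\max}\|b\|^2\,\|G\|^2\,\|\Pi\|^2}{\omega_{\min}\|b\|^2}
\le\kappa\cdot\frac1{1-\eps}\cdot\frac nm .\qquad\textit{Q.E.D.}
\]

\medskip
With $\kappa=1$, this is Theorem 1 and Corollary 1 of LN, with the same constant and the
same probability. With diagonal $\Omega_e$, it is their Theorem 4 with a factor
$(1+\eps)/(1-\eps)$ removed. The fixed sketch of Section~\ref{sec:example} satisfies
Assumption PI, so \eqref{eq:example} shows that the bound is attained when $\kappa=1$, and
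is attained in the limit $m/n\to0$ for every $\kappa$. Of (ii) and (iii), the proof uses
only the left inequality in \eqref{eq:embed} and the value of $\|\Pi\|$. The theorem
therefore holds without (iii) if $n/m$ is replaced by $\|\Pi\|^2$.

It is useful to see which steps have disappeared. For homoskedastic errors, LN computes
both variance matrices, factors them with the singular value decomposition, bounds
$(\tilde X^T\tilde X)^{-1}-(X^TX)^{-1}$ by a Rayleigh quotient argument (their Lemma 4),
and then adds back the sample size term. One could instead compute the two variances and
quote the theorem that inversion reverses the order of positive definite matrices. But the
inequality to be proved is then an instance of the quoted theorem, so the work has only
been moved. Here it is done by \eqref{eq:key}, which is Pythagoras' theorem, and neither
variance matrix is computed.

The saving is larger for heteroskedastic errors. Appendix E of LN expands the difference
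of two sandwich matrices into five terms and bounds them one at a time. Three of those
bounds apply the embedding inequality to $\col(\Omega_e^{1/2}X)$, which Assumption PI does
not cover.\footnote{In Section~\ref{sec:example}, the vector $v=\Omega_e^{1/2}x$ has
$\|\Pi v\|^2/\|v\|^2=\kappa(1-\eps)/(1+(\kappa-1)t)$, which can be far above $1+\eps$.}
The proof above needs neither the expansion nor the second embedding.

The lower bound in Theorem 2 of LN is the case $\kappa=1$ of the next result.

\begin{theorem}\label{thm:lower}
Let Assumptions OLS and PI hold. Whenever \eqref{eq:embed} holds, for all $c\neq0$,
\[
\frac{\mse(c^T\tilde\beta|\Pi)}{\mse(c^T\hat\beta)}
\ge\frac1\kappa\cdot\frac nm\cdot\frac1{1+\eps}.
\]
\end{theorem}

\paragraph{Proof of Theorem \ref{thm:lower}}
Let $g=G^Tb$, so that the sketched estimation error is $(\Pi^Tg)^Te$. Since $G\Pi X=X$ and
$b\in\col(X)$, we have $G\Pi b=b$. By the Cauchy-Schwarz inequality and \eqref{eq:embed},
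$\|b\|^2=g^T\Pi b\le\sqrt{1+\eps}\,\|g\|\,\|b\|$. Together with \eqref{eq:key}, this gives
\begin{equation}\label{eq:g}
\frac{\|b\|^2}{1+\eps}\le\|g\|^2\le\frac{\|b\|^2}{1-\eps}.
\end{equation}
Now use $\|\Pi^Tg\|^2=\frac nm\|g\|^2$ and apply \eqref{eq:weights} to $\Pi^Tg$ and to $b$.
\textit{Q.E.D.}

\subsection{The Bound Under Countsketch}

A countsketch multiplies observation $i$ by a sign $s_i$ and adds it to row $h(i)$ of the
sketch, so that $\Pi_{ji}=s_i1\{h(i)=j\}$. The $s_i$ are uniform on $\{-1,1\}$, the $h(i)$
are uniform on $\{1,\ldots,m\}$, and all of them are independent. Assumption PI(iii) fails
for this scheme, but \eqref{eq:key} and \eqref{eq:g} did not use it.

\begin{theorem}\label{thm:cs}
Let $\Pi$ be a countsketch, and let Assumptions OLS, PI(i) and PI(ii) hold with
$\Omega_e$ diagonal. For $\delta_\Pi\in(0,1)$, put
\[
\bar\omega=\frac{\mathrm{tr}(\Omega_e)}n,\qquad
\eta=\bigg(\frac{2Km}{n\,\delta_\Pi(1-\eps)}\bigg)^{1/2}.
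\]
With probability at least $1-\delta_\sigma-\delta_\Pi$, for all $c\ne0$,
\[
\frac{\mse(c^T\tilde\beta|\Pi)}{\mse(c^T\hat\beta)}
\le\frac{\bar\omega+\eta\,\omega_{\max}}{\omega_{\min}}\cdot\frac nm\cdot\frac1{1-\eps}.
\]
\end{theorem}

The proof is in the Appendix. The first factor is at most $\kappa(1+\eta)$, so
Theorem~\ref{thm:main} carries over up to a factor $1+\eta$. LN reaches a conclusion of
this kind through an additional Assumption CS, which their Appendices B and F verify when
$K^2m/n$ and $K^2/m$ are small. We bypass that assumption and do not reprove it. Given the
embedding, it is enough that $Km/n$ be small. The average variance $\bar\omega$ appears
because each row of the sketch mixes many errors. This effect is the subject of
\citet{LN22}, which shows that estimates based on random projections behave in large
samples as they would under homoskedasticity.

\section{Pooling Over Sketches}

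Averaging over disjoint subsamples reduces the sample size effect. Let
$\tilde\beta_1,\ldots,\tilde\beta_J$ be computed from sketches $\Pi_1,\ldots,\Pi_J$, and let
$\bar\beta$ be their mean.

\paragraph{Assumption PI-Avg:}
\begin{itemize}
\item[(i)] the $J$ sketches are jointly independent of $e$;
\item[(ii)] with probability at least $1-\delta_\sigma$, all of them satisfy
\eqref{eq:embed};
\item[(iii)] $\Pi_j\Pi_j^T=\frac nmI_m$ for all $j$, and $\Pi_j\Pi_k^T=0$ for $j\ne k$.
\end{itemize}

\begin{theorem}\label{thm:avg}
Let Assumptions OLS and PI-Avg hold. With probability at least $1-\delta_\sigma$, for all
$c\ne0$,
\[
\frac1\kappa\cdot\frac n{mJ}\cdot\frac1{1+\eps}
\le\frac{\mse(c^T\bar\beta|\Pi_1,\ldots,\Pi_J)}{\mse(c^T\hat\beta)}
\le\kappa\cdot\frac n{mJ}\cdot\frac1{1-\eps}.
\]
\end{theorem}

\paragraph{Proof of Theorem \ref{thm:avg}}
The estimation error is $a^Te$ with $a=\frac1J\sum_j\Pi_j^Tg_j$, where each $g_j$ satisfies
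\eqref{eq:g}. By (iii), $\|a\|^2=\frac n{mJ^2}\sum_j\|g_j\|^2$. Apply \eqref{eq:weights} to
$a$ and to $b$, conditioning on all $J$ sketches. \textit{Q.E.D.}

\medskip
The upper bound with $\kappa=1$ is Theorem 3 of LN.

\section{Concluding Remarks}

The efficiency of a sketched regression can be bounded without comparing variance
matrices. To summarize:
\begin{enumerate}
\item The sample size effect is $\|\Pi\|^2$, and the sketching effect is a bound on
$\|G\|^2$.
\item Heteroskedastic or correlated errors cost at most a factor $\kappa$, and they require
nothing more of the sketch.
\item The same weights give the lower bound and the bounds for the countsketch and for
pooled estimates.
\end{enumerate}
As in LN's theorems, the embedding property is a hypothesis. How many rows a given scheme
needs in order to satisfy it is a separate question, which LN reviews.

\appendix
\section*{Appendix}
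\section{Proof of Theorem \ref{thm:cs}}

Write $\omega_i=\Omega_{e,ii}$ and $\mu=n\bar\omega/m$. Each column of $\Pi$ has a single
non-zero entry, so $D=\Pi\Omega_e\Pi^T$ is diagonal, with entries
$D_j=\sum_{i:h(i)=j}\omega_i$. Let the columns of $U$ be an orthonormal basis of
$\col(X)$, let $U_{(i)}$ be the $i$-th row of $U$, and let $Z$ be the Frobenius norm of
$(D-\mu I_m)\Pi U$. Then
\[
Z^2=\sum_{j=1}^m(D_j-\mu)^2\Big\|\sum_{i:h(i)=j}s_iU_{(i)}\Big\|^2 .
\]
Since $D$ does not depend on the signs, averaging over them removes the cross products:
\[
\mathbb E[Z^2]=\sum_{i=1}^n\|U_{(i)}\|^2\;\mathbb E\big[(D_{h(i)}-\mu)^2\big].
\]
For each $i$,
\[
D_{h(i)}-\mu=\omega_i\Big(1-\frac1m\Big)
+\sum_{k\ne i}\omega_k\Big(1\{h(k)=h(i)\}-\frac1m\Big).
\]
Given $h(i)$, the terms of the sum are independent, with mean zero and variance at most
$\omega_{\max}^2/m$. Hence
$\mathbb E[(D_{h(i)}-\mu)^2]\le\omega_{\max}^2(1+n/m)\le2\omega_{\max}^2n/m$. As
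$\sum_i\|U_{(i)}\|^2=K$, we get $\mathbb E[Z^2]\le2K\omega_{\max}^2n/m$. By Markov's
inequality,\footnote{Applying Markov's inequality to a squared Frobenius norm is the usual
way to analyze the countsketch; see \citet{NN13}, which LN also follows.} with probability
at least $1-\delta_\Pi$,
\begin{equation}\label{eq:Z}
\frac Z{\sqrt{1-\eps}}\le\frac nm\,\eta\,\omega_{\max}.
\end{equation}

Suppose that both \eqref{eq:embed} and \eqref{eq:Z} hold. The vector $g=G^Tb$ lies in
$\col(\Pi X)$, so $g=\Pi Uz$ for some $z\in\mathbb R^K$, and \eqref{eq:embed} gives
$\|z\|=\|Uz\|\le\|g\|/\sqrt{1-\eps}$. Therefore
\[
\mse(c^T\tilde\beta|\Pi)=g^TDg
=\mu\|g\|^2+g^T(D-\mu I_m)\Pi Uz
\le\mu\|g\|^2+Z\,\|g\|\,\|z\|
\le\frac nm(\bar\omega+\eta\,\omega_{\max})\|g\|^2 .
\]
The theorem follows from $\|g\|^2\le\|b\|^2/(1-\eps)$ and
$\mse(c^T\hat\beta)\ge\omega_{\min}\|b\|^2$. \textit{Q.E.D.}

\end{document}
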